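\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\title[Exact controllability of the stochastic Maxwell equation]
{Exact controllability of the stochastic Maxwell equation:
a short proof by Huygens' principle}
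\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic Maxwell equations, exact controllability,
Huygens' principle, martingale representation}
\subjclass[2020]{93B05, 35Q61, 60H15}

\begin{document}

\begin{abstract}
Sun, Wang and Yu proved that the three-dimensional stochastic Maxwell
equations, driven by a Brownian motion with its natural filtration, are
exactly controllable by one control on the whole boundary and two
diffusion controls on the whole domain. The initial and terminal states
are divergence-free, have square-integrable curls, and satisfy the
perfect conductor boundary conditions. We give a short constructive
proof of this theorem. A single formula, built from the free Maxwell
group and the conditional expectation of the target, gives the
controlled trajectory. No observability estimate or duality argument is
needed. The proof applies to every bounded Lipschitz open set with
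connected exterior and every time larger than its diameter, which
includes all the cases of the original theorem.
\end{abstract}

\maketitle

\section{Introduction}

Steering an electromagnetic field by a current on the boundary is a
classical control problem. For the deterministic Maxwell equations it
was solved by Lagnese \cite{La} with the Hilbert uniqueness method and
by Komornik \cite{Ko} through stabilization. Phung \cite{Ph} used
microlocal analysis, Nicaise \cite{Ni} allowed heterogeneous media, and
Weck \cite{We} studied the obstructions caused by the topology of the
domain. For the wave equation there is an older method, due to Russell
\cite{Ru}. One extends the data to the whole space, waits until the free
wave has left the domain, and takes its trace as the control.

In the presence of noise, the target is a random variable and the
controls must be adapted. The usual approach is to prove an
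observability estimate for a backward stochastic equation; see
\cite{LZ}. Sun, Wang and Yu \cite{SWY} carried this out for the Maxwell
system. Their proof combines a weighted pointwise identity, energy
estimates, a cut-off in time and the Hahn--Banach theorem. More
recently, L\"u and Wang \cite{LW} showed how to turn samplewise
deterministic trajectories into adapted ones by conditional expectation.
Their framework has bounded control operators and takes deterministic
controllability as an input. They apply it to parabolic equations and to
internally controlled wave equations.

Let $T>0$, and let $G\subset\R^3$ be a nonempty bounded open set with
Lipschitz boundary $\Gamma$ and outer unit normal $\nu$. Put
$Q=G\times(0,T)$. Let $W$ be a one-dimensional Brownian motion on a
complete probability space $(\Omega,\mathcal F,\mathbb P)$, with
augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. For a
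separable Hilbert space $\mathcal K$, the spaces
\[
L^2_{\mathcal F_T}(\Omega;\mathcal K),\qquad
L^2_{\mathbb F}(0,T;\mathcal K),\qquad
C_{\mathbb F}([0,T];L^2(\Omega;\mathcal K))
\]
consist, respectively, of the square-integrable
$\mathcal F_T$-measurable random variables, the square-integrable
adapted processes, and the mean-square continuous adapted processes. The
system considered in \cite{SWY} is
\begin{equation}\label{sys}
\begin{cases}
\dd\bE-\curl\bH\,\dd t=f\,\dd W(t)&\text{in }Q,\\
\dd\bH+\curl\bE\,\dd t=g\,\dd W(t)&\text{in }Q,\\
\dv\bE=\dv\bH=0&\text{in }Q,\\
\bE\times\nu=u&\text{on }\Gamma\times(0,T),\\
\bE(0)=\bE_0,\quad\bH(0)=\bH_0&\text{in }G,
\end{cases}
\end{equation}
with state $X=(\bE,\bH)$ and controls $f,g,u$.

The purpose of this paper is to prove the exact controllability theorem
\cite[Theorem 2.6]{SWY}, for the same data and control spaces, by
writing down the trajectory. There are two steps.
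\begin{itemize}
\item Suppose that $\R^3\setminus\overline G$ is connected and
$T>\diam G$. Using Huygens' principle, we construct a deterministic
Maxwell field $R(t)a$, linear in the datum $a$, which equals $a$ at
$t=0$ and vanishes in $G$ at $t=\pm T$.
\item The process
\begin{equation}\label{formula}
X(t)=R(t)X_0+R(t-T)\,\Ex[X_T\mid\mathcal F_t]
\end{equation}
then goes from $X_0$ to $X_T$. Its diffusion coefficient is $(f,g)$, and
the tangential trace of its electric component is $u$.
\end{itemize}

The first step follows Russell's idea, and we claim no novelty for
deterministic controllability itself. The second is the conditioning
idea of \cite{LW}, in a case where linearity makes measurable selection
and predictable projection unnecessary. Our contribution is to join the
two in \eqref{formula} and to choose $R$ so that the boundary control is
square-integrable without any regularity theory for Maxwell's equations
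on $G$. We use no controllability or observability theorem and no result
of \cite{SWY} or \cite{LW}. The tools are the trace theorems,
Poincar\'e's inequality, Kirchhoff's formula, martingale representation
and It\^o's product rule.

Section 2 formulates the problem and states the results. Section 3
contains two standard lemmas, Section 4 constructs $R$, and Section 5
proves controllability.

\section{Problem formulation}

We write $(\cdot,\cdot)$ for the $L^2$ inner product on $G$, and
$H(\curl)$ for the space of $v\in L^2(G)^3$ with $\curl v\in L^2(G)^3$.
As in \cite{SWY}, let
\begin{align*}
J_1&=\{v\in L^2(G)^3:\ \dv v=0\},\\
J_1^1&=\{v\in J_1\cap H(\curl):\ v\times\nu=0\text{ on }\Gamma\},\\
J_2^1&=\{v\in J_1\cap H(\curl):\ v\cdot\nu=0\text{ on }\Gamma\}.
\end{align*}
The traces have their usual meaning \cite[Chapter I, \S2]{GR}. The maps
$v\mapsto v\cdot\nu$ on $J_1$ and $v\mapsto v\times\nu$ on $H(\curl)$
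are bounded into $H^{-1/2}(\Gamma)$ and $H^{-1/2}(\Gamma)^3$, and
\begin{align}
\langle v\cdot\nu,\psi\rangle&=(v,\nabla\psi),
&&\psi\in H^1(G),\label{green1}\\
\langle v\times\nu,y\rangle&=(v,\curl y)-(\curl v,y),
&&y\in H^1(G)^3.\label{green2}
\end{align}
Since $H^1(G)^3$ is dense in $H(\curl)$, formula \eqref{green2} extends
the pairing with $v\times\nu$ to all $y\in H(\curl)$.

For a pair of vector fields $a=(a_1,a_2)$, put
$Aa=(\curl a_2,-\curl a_1)$, and set
\[
\cH=J_1\times J_1,\qquad
\cV=\{a\in\cH:\ Aa\in L^2(G)^6\},\qquad
\cD=J_1^1\times J_2^1.
\]
With the norm $|a|_\cV^2=|a|_{L^2}^2+|Aa|_{L^2}^2$, the space $\cV$ is a
separable Hilbert space and $\cD$ is a closed subspace. The operator
$A:\cV\to\cH$ is bounded, because $\dv\curl=0$.

\begin{definition}\label{def:sol}
A process $X=(\bE,\bH)\in C_{\mathbb F}([0,T];L^2(\Omega;\cV))$ is a
\emph{strong solution} of \eqref{sys} with initial state
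$X_0=(\bE_0,\bH_0)$ if $\bE\times\nu=u$ for almost every $(t,\omega)$
and, for each $t\in[0,T]$,
\begin{equation}\label{strong}
X(t)=X_0+\int_0^tAX(s)\,\dd s+\int_0^t\big(f(s),g(s)\big)\,\dd W(s)
\qquad\mathbb P\text{-a.s.}
\end{equation}
\end{definition}

Strong solutions are unique. Indeed, the difference $X=(\bE,\bH)$ of two
of them satisfies $X'=AX$, $X(0)=0$ and $\bE\times\nu=0$, so
\eqref{green2} gives
$\frac{\dd}{\dd t}|X|^2_{L^2}=2\langle\bE\times\nu,\bH\rangle=0$.

\begin{remark}\label{rem:transp}
In \cite{SWY} solutions are defined by transposition, and a strong
solution is also a solution in that sense. To see this, let
$(y,z)\in C_{\mathbb F}([0,\tau];L^2(\Omega;J_2^1\times J_1^1))$,
$\tau\le T$, solve the adjoint system
$\dd(y,z)=A(y,z)\,\dd t+(Y,Z)\,\dd W$ with
$Y,Z\in L^2_{\mathbb F}(0,\tau;L^2(G)^3)$. It\^o's formula,
\eqref{green2} and $z\times\nu=0$ give
\[
\Ex\big[(\bE,z)-(\bH,y)\big]\Big|_{t=0}^{t=\tau}
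=\Ex\int_0^\tau\big[(f,Z)-(g,Y)-\langle u,y\rangle\big]\,\dd t .
\]
This is the identity that defines the transposition solution, with the
sign of $u$ used in \cite[Section 5]{SWY}. The opposite sign, printed in
\cite[Definition 2.3]{SWY}, amounts to replacing $u$ by $-u$. That
definition also lists $\cD$ as the state space at all times. Taken
literally, this would force $u=\bE\times\nu=0$, so we impose the
boundary conditions of $\cD$ on the initial and terminal states only.
\end{remark}

\begin{definition}\label{def:ec}
System \eqref{sys} is \emph{exactly controllable at time $T$} if, for
every $X_0\in\cD$ and every $X_T\in L^2_{\mathcal F_T}(\Omega;\cD)$,
there are controls
\[
f,g\in L^2_{\mathbb F}(0,T;L^2(G)^3),\qquad
u\in L^2_{\mathbb F}(0,T;L^2(\Gamma)^3)
\]
for which \eqref{sys} has a strong solution with $X(T)=X_T$ almost
surely.
\end{definition}

This is \cite[Definition 2.5]{SWY}, with the additional demand that the
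controlled trajectory be a strong solution. Our main result is the
following.

\begin{theorem}\label{main}
Let $G\subset\R^3$ be a bounded Lipschitz open set such that
$\R^3\setminus\overline G$ is connected, and let $T>\diam G$. Then
\eqref{sys} is exactly controllable at time $T$. The controls can be
chosen linear in $(X_0,X_T)$, with
\begin{equation}\label{cost}
\Ex\int_0^T\big(|f|^2_{L^2(G)}+|g|^2_{L^2(G)}+|u|^2_{L^2(\Gamma)}\big)\,\dd t
\le C\big(|X_0|_\cV^2+\Ex|X_T|_\cV^2\big),
\end{equation}
where $C$ depends only on $G$ and $T$.
\end{theorem}

\begin{corollary}[{\cite[Theorem 2.6]{SWY}}]\label{cor}
Suppose that $\Gamma$ is of class $C^1$, that $|x|\le M$ in $G$, and
that $x\cdot\nu\ge0$ on $\Gamma$. Then \eqref{sys} is exactly
controllable at every time $T>2M$, and in particular at every time
$T>18(2M^2+1)$.
\end{corollary}

\begin{remark}
The proof in \cite{SWY} passes through an $L^2$ observability estimate
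for the adjoint system \cite[Theorem 2.11]{SWY}. We neither use nor
reprove that estimate. The negative and numerical results of \cite{SWY}
are also outside the scope of this paper.
\end{remark}

Theorem \ref{main} will be deduced from a deterministic statement.

\begin{theorem}\label{det}
Under the assumptions of Theorem \ref{main}, there are strongly
continuous, uniformly bounded families of linear operators
\[
R(t):\cD\to\cV,\qquad B(t):\cD\to L^2(\Gamma)^3,\qquad -T\le t\le T,
\]
such that for every $a\in\cD$:
\begin{enumerate}
\item[(i)] $R(\cdot)a\in C^1([-T,T];\cH)$ and
$\frac{\dd}{\dd t}R(t)a=AR(t)a$;
\item[(ii)] $(R(t)a)_1\times\nu=B(t)a$ on $\Gamma$;
\item[(iii)] $R(0)a=a$ and $R(T)a=R(-T)a=0$.
\end{enumerate}
\end{theorem}

\section{A divergence-free extension and Huygens' principle}

From now until the end of the proof of Theorem \ref{main}, its
assumptions are in force. Put
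\[
\delta=\tfrac14(T-\diam G),\qquad
U=\{x\in\R^3:\ \dist(x,\conv\overline G)<\delta\}.
\]
Then $U$ is a bounded convex neighbourhood of $\overline G$, and
\begin{equation}\label{diam}
\diam U\le\diam G+2\delta<T-\delta.
\end{equation}
The first lemma is well known; see \cite{KMPT} for more general
extension results. It is the only place where we use that the exterior
of $G$ is connected.

\begin{lemma}\label{ext}
There is a bounded linear map $P:J_1\to L^2(\R^3)^3$ such that $Pv=v$ in
$G$, $Pv=0$ outside $U$, and $\dv Pv=0$ in $\R^3$.
\end{lemma}

\begin{proof}
The set $O=U\setminus\overline G$ is bounded and Lipschitz. It is also
connected. Indeed, each of its points can be joined to infinity by a
path avoiding $\overline G$, and before leaving $U$ this path meets the
connected shell $U\setminus\conv\overline G$.

Let $v\in J_1$. By \eqref{green1}, the bounded functional
$\psi\mapsto\langle v\cdot\nu,\psi|_\Gamma\rangle$ on $H^1(O)$ vanishes
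on constants. By Poincar\'e's inequality and the Riesz representation
theorem, there is a unique $p\in H^1(O)/\R$, depending linearly and
boundedly on $v$, such that
\[
\int_O\nabla p\cdot\nabla\psi\,\dd x
=-\langle v\cdot\nu,\psi|_\Gamma\rangle,\qquad\psi\in H^1(O).
\]
Let $Pv$ be $v$ in $G$, $\nabla p$ in $O$, and $0$ elsewhere. Adding
\eqref{green1} to the last identity gives
$\int_{\R^3}Pv\cdot\nabla\psi\,\dd x=0$ for all
$\psi\in C_c^\infty(\R^3)$.
\end{proof}

Let $\widetilde\cH$ be the space of pairs of divergence-free fields in
$L^2(\R^3)^3$. Applying $P$ to each component gives a bounded map
$P:\cH\to\widetilde\cH$. On $\widetilde\cH$, the operator $A$ is a
skew-Hermitian Fourier multiplier with $A^2=-\curl\curl=\Delta$. Hence
it is skew-adjoint with domain $\widetilde\cH\cap H^1(\R^3)^6$, and
\begin{equation}\label{H1}
|b|_{H^1(\R^3)}^2=|b|_{L^2(\R^3)}^2+|Ab|_{L^2(\R^3)}^2
\end{equation}
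on this domain. Let $S(t)=e^{tA}$ be the unitary group it generates. The
second lemma is Huygens' principle.

\begin{lemma}\label{huy}
If $b\in\widetilde\cH$ vanishes outside $U$ and $|t|>\diam U$, then
$S(t)b=0$ in $U$.
\end{lemma}

\begin{proof}
Since $A^2=\Delta$, the symbol of $S(t)$ is
$\cos(t|\xi|)+|\xi|^{-1}\sin(t|\xi|)\widehat A(\xi)$, where $\widehat A$
is the symbol of $A$. The uniform probability measure $\sigma_t$ on the
sphere $\{|x|=|t|\}$ has Fourier transform $\sin(t|\xi|)/(t|\xi|)$. This
gives Kirchhoff's formula
\[
S(t)b=\partial_t(t\sigma_t)*b+t\sigma_t*Ab
\]
in the sense of distributions. So $S(t)b$ is supported in
$\overline U+\{|x|=|t|\}$, which does not meet $U$.
\end{proof}

\section{Construction of the deterministic fields}

A field in $\cD$ need not belong to $H^1(G)^6$, so we cannot in general
extend it to $H^1$ initial data on $\R^3$. Instead, we switch it off
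with a cut-off in time and cancel the error by a free wave. The error is
smooth in time, and this puts the free wave in $H^1$.

\begin{proof}[Proof of Theorem \ref{det}]
Fix $\varphi\in C_c^\infty(-\delta,\delta)$ with $\varphi(0)=1$. For
$a\in\cD$, define
\begin{gather*}
F(s)=\varphi(s)\,PAa-\varphi'(s)\,Pa,\qquad
w(t)=\int_0^tS(t-s)F(s)\,\dd s,\\
R(t)a=\varphi(t)\,a+w(t)|_G,\qquad
B(t)a=w_1(t)|_\Gamma\times\nu .
\end{gather*}

The function $F:\R\to\widetilde\cH$ is smooth, and $F$ and $F'$ are
bounded by $C|a|_\cV$. Writing $w(t)=\int_0^tS(s)F(t-s)\,\dd s$, we see
that $w\in C^1(\R;\widetilde\cH)$, with
\[
w'(t)=S(t)F(0)+\int_0^tS(s)F'(t-s)\,\dd s .
\]
Moreover $S(h)w(t)=w(t+h)-\int_t^{t+h}S(t+h-s)F(s)\,\dd s$.
Differentiating at $h=0$ shows that $w(t)$ lies in the domain of $A$ and
that $Aw=w'-F$. By \eqref{H1},
\[
w\in C(\R;H^1(\R^3)^6),\qquad
\sup_{|t|\le T}|w(t)|_{H^1(\R^3)}\le C|a|_\cV .
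\]
Together with the trace theorem $H^1(G)\to L^2(\Gamma)$, this shows that
$R$ and $B$ are strongly continuous and uniformly bounded.

In $G$ we have $F=\varphi Aa-\varphi'a$. Hence
\[
\frac{\dd}{\dd t}R(t)a=\varphi'a+(Aw+F)|_G=\varphi Aa+Aw|_G=AR(t)a,
\]
which is (i). Property (ii) holds because $a_1\times\nu=0$. Next,
$R(0)a=a$ because $w(0)=0$. Finally, $F(s)$ vanishes outside $U$, and
$F(s)=0$ unless $|s|<\delta$. For such $s$, \eqref{diam} gives
$|\pm T-s|>\diam U$. By Lemma \ref{huy}, $w(\pm T)=0$ in $U$. Since also
$\varphi(\pm T)=0$, property (iii) follows.
\end{proof}

\section{Controllability}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N(t)=\Ex[X_T\mid\mathcal F_t]$, and let $\{e_j\}$ be an orthonormal
basis of $\cD$. Apply the martingale representation theorem to each
coordinate of $X_T$ and sum, using It\^o's isometry. This gives
$K\in L^2_{\mathbb F}(0,T;\cD)$ such that
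\[
N(t)=\Ex X_T+\int_0^tK(s)\,\dd W(s),\qquad
\Ex|N(t)|_\cV^2\le\Ex|X_T|_\cV^2,\qquad
\Ex\int_0^T|K|_\cV^2\,\dd s\le\Ex|X_T|_\cV^2 .
\]
For $0\le t\le T$, define
\begin{align*}
X(t)&=R(t)X_0+R(t-T)N(t),\\
u(t)&=B(t)X_0+B(t-T)N(t),\\
\big(f(t),g(t)\big)&=R(t-T)K(t).
\end{align*}
The operators $R$ and $B$ are deterministic, strongly continuous and
uniformly bounded. Therefore these processes are adapted and linear in
$(X_0,X_T)$, the process $X$ belongs to
$C_{\mathbb F}([0,T];L^2(\Omega;\cV))$, and \eqref{cost} holds. By (ii),
$\bE\times\nu=u$. By (iii),
\[
X(0)=X_0+R(-T)N(0)=X_0,\qquad X(T)=R(T)X_0+N(T)=X_T .
\]

It remains to check \eqref{strong}. We claim that
\begin{equation}\label{ito}
R(t-T)N(t)=\int_0^tAR(s-T)N(s)\,\dd s+\int_0^tR(s-T)K(s)\,\dd W(s).
\end{equation}
Let $N_j,K_j$ be the coordinates of $N,K$. With $N_je_j$ and $K_je_j$ in
place of $N$ and $K$, this is It\^o's product rule for the real
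martingale $N_j(t)$ and the deterministic $C^1$ function $R(t-T)e_j$, by
(i) and $R(-T)=0$. Sum over $j\le n$ and let $n\to\infty$. Every term
converges in $L^2(\Omega;\cH)$, because $R$ and $AR$ are uniformly
bounded from $\cD$ to $\cH$. This proves \eqref{ito}. Adding the
identity $R(t)X_0=X_0+\int_0^tAR(s)X_0\,\dd s$ gives \eqref{strong}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $\R^3\setminus\overline G$ has a bounded component $G'$.
Then $\partial G'\subset\Gamma$, and the outer normal of $G'$ is $-\nu$.
The divergence theorem gives
\[
0<3|G'|=-\int_{\partial G'}x\cdot\nu\,\dd\Gamma\le0,
\]
a contradiction. As $G$ is bounded, $\R^3\setminus\overline G$ has only
one unbounded component, so it is connected. Since
$\diam G\le2M<18(2M^2+1)$, Theorem \ref{main} applies.
\end{proof}

\end{document}
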